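\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dTV}{d_{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}

\title{Poisson fluctuations for edge counts in random geometric graphs via isolated edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

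\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Grygierek's quantitative Poisson limit theorem for edge counts in high-dimensional random geometric graphs, in the regime where the mean has a finite positive limit. The number of isolated edges lies stochastically below both the edge count and a Poisson variable with the mean of the edge count, so it suffices to compare expectations. The proof uses the Mecke formula and needs neither Stein's method nor a variance. We also revisit the general second-order Poincar\'e inequality from which the theorem was first derived. As printed, it is false for every Poisson parameter $\theta\ge4$. Using the Chen--Stein equation, but no chaos expansion, we prove a corrected version for all $\theta>0$, which implies the printed one for $\theta\le1$.
\end{abstract}

\section{Introduction and main results}

Let $\eta_d$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda_d>0$, and let $\delta_d>0$. Joining all pairs of points of $\eta_d$ at distance at most $\delta_d$ gives the random geometric graph. We write $\cE_d$ for the number of its edges with midpoint in the unit ball $\BB^d$.

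Grygierek and Th\"ale \cite{GT} proved a central limit theorem for $\cE_d$ as $d\to\infty$ when the mean diverges. Grygierek \cite{G} proved a Poisson limit theorem, with a rate, when the mean has a finite positive limit. He deduced it from a general inequality for Poisson functionals. Our main purpose is to give an elementary proof of this limit theorem. The general inequality is not needed for that, and we correct and prove it separately.

\subsection{Poisson fluctuations for edge counts}

Let $\kappa_d$ be the volume of $\BB^d$ and put
\[
m_d:=\tfrac12\kappa_d^2\lambda_d^2\delta_d^d,\qquad a_d:=\kappa_d\lambda_d\delta_d^d .
\]
These are the mean of $\cE_d$ and the mean degree in the graph. We denote by $\cP(\theta)$ a Poisson random variable with mean $\theta$, and by $\dTV$ the total variation distance.

\begin{theorem}\label{thm:edges}
For all $d\ge1$ and all $\lambda_d,\delta_d,\theta>0$,
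\begin{equation}\label{eq:main}
\dTV(\cE_d,\cP(\theta))\le 4m_da_d+|m_d-\theta|.
\end{equation}
Suppose now that $\delta_d=1/d$. Then
\begin{equation}\label{eq:source}
\dTV(\cE_d,\cP(\theta))\le a_d^{1/2}+|m_d-\theta|\qquad\text{whenever } d^d\ge512(\theta+1)^5,
\end{equation}
and if $m_d\to\theta$, then $\cE_d$ converges in distribution to $\cP(\theta)$.
\end{theorem}

The limit theorem in \cite{G} states that, if $\delta_d=1/d$ and $m_d\to\theta\in(0,\infty)$, there are constants $C_1,C_2,D$ such that the distance is at most $C_1a_d^{1/2}+C_2|m_d-\theta|$ for $d\ge D$. By \eqref{eq:source}, this holds with $C_1=C_2=1$ and with an explicit $D$ that depends only on $\theta$.

\begin{remark}[Earlier proofs]
The proof in \cite{G} uses a Malliavin--Stein bound \cite{P}, Mehler's formula and a variance estimate \cite{LPS}, and moments of difference operators up to order four. Shorter routes are known, and the order $a_d$ in \eqref{eq:main} is not new. It follows from \cite[Theorem 3.1]{DST}, which rests on Stein's method and Glauber dynamics. The shortest route we know inserts the Mecke formula into the classical size-bias bound of the Chen--Stein method; see \cite{BHJ}, \cite[Section 3]{Pe18} and \cite[Theorem 1.1]{PS}. It gives \eqref{eq:main} with the better coefficient $2\min\{1,m_d\}$ in place of $4m_d$, but requires solving the Stein equation and estimating the increments of the solution. The proof below has no such step. It uses only that the distance between two stochastically ordered counts is at most the difference of their means.
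\end{remark}

\begin{remark}[Origin of the ideas]
Passing to isolated or disjoint copies of a subgraph is a classical device for random graphs; see \cite{JLR} and \cite[Chapter 3]{Pe03}. Poisson-type tail bounds for disjoint families go back to Erd\H{o}s and Tetali \cite{ET} and Janson \cite{J}. Baron and Kahn \cite{BK} proved a stochastic domination for disjointly occurring increasing events. Stochastic orders are used within Stein's method in \cite{DLU,DJ}. Our contribution is to use the isolated edges as a common stochastic lower bound for the edge count and its Poisson approximation. We are not aware of an earlier proof of this kind.
\end{remark}

\subsection{Poisson approximation for integer-valued Poisson functionals}

Let $\eta$ be a Poisson process on a measurable space $\XX$ with $\sigma$-finite intensity measure $\mu$, and let $\varepsilon_x$ be the unit mass at $x$. For $F=f(\eta)$ put $D_xF:=f(\eta+\varepsilon_x)-f(\eta)$ and $D^2_{x,z}F:=D_zD_xF$. We write $F\in\dom D$ if
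\begin{equation}\label{eq:norm}
\E F^2+\E\int(D_xF)^2\,\mu(\dd x)<\infty .
\end{equation}
This is the usual equivalent form of the definition used in \cite{G}; see \cite{LPS}. With $\|\cdot\|_r$ the norm of $L^r(\PP)$, set
\[
p(z):=\int\|D_xF\|_4\,\|D^2_{x,z}F\|_4\,\mu(\dd x),\qquad
q(z):=\int\|D^2_{x,z}F\|_4^2\,\mu(\dd x).
\]
The quantities called $\gamma_1(F)$, $\gamma_2(F)$ and $\gamma_{3,P}(F)$ in \cite{G} are
\[
\gamma_1:=\int p^2\,\dd\mu,\qquad \gamma_2:=\int q^2\,\dd\mu,\qquad
\gamma_3:=\int\|D_xF(D_xF-1)\|_2\,\|D_xF\|_2\,\mu(\dd x).
\]
Put $c_\theta:=(1-e^{-\theta})/\theta$. For non-atomic $\mu$, $\NN$-valued $F\in\dom D$ and $\theta>0$, Theorem 1.2 of \cite{G} asserts that
\begin{equation}\label{eq:printed}
\dTV(F,\cP(\theta))\le c_\theta\Big(2\sqrt{\gamma_1}+\sqrt{\gamma_2}+\frac{\gamma_3}{\theta}+|\E F-\theta|+|\Var F-\theta|\Big).
\end{equation}

\begin{example}\label{ex:counter}
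Inequality \eqref{eq:printed} fails for every $\theta\ge4$. Take a non-atomic $\mu$ of total mass $\theta/4$, an integer $j$ nearest to $\theta/4$, and $F=2j+2\eta(\XX)$. Then $D_xF=2$, so $\gamma_1=\gamma_2=0$ and $\gamma_3=\theta$. Moreover $\Var F=\theta$ and $|\E F-\theta|\le1$. The right-hand side of \eqref{eq:printed} is thus at most $2c_\theta\le(1-e^{-\theta})/2$. Since $F$ is even, the left-hand side is at least $\PP(\cP(\theta)\text{ is odd})=(1-e^{-2\theta})/2$, which is larger.
\end{example}

The extra factor $1/\theta$ is inherited from the estimate for second differences in \cite[(3.11)]{P}. In the corrected statement two coefficients change. Put $b_\theta:=c_\theta$ for $\theta\le1$ and $b_\theta:=\theta^{-1/2}$ for $\theta>1$.

\begin{theorem}\label{thm:general}
Let $F\in\dom D$ be $\NN$-valued and let $\theta>0$. Then
\[
\dTV(F,\cP(\theta))\le c_\theta\big(2\sqrt{\gamma_1}+\sqrt{\gamma_2}+\gamma_3+|\Var F-\theta|\big)+b_\theta\,|\E F-\theta| .
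\]
In particular, \eqref{eq:printed} holds for $\theta\le1$.
\end{theorem}

\begin{remark}
Both changed coefficients have the best possible order as $\theta\to\infty$. For the coefficient of $\gamma_3$, use Example \ref{ex:counter} with $\theta$ a multiple of $4$. For $b_\theta$, take $F=1+\eta(\XX)$ with $\mu(\XX)=\theta$. Only the term $|\E F-\theta|=1$ is then non-zero, while the distance is at least $\max_k\PP(\cP(\theta)=k)$, which has order $\theta^{-1/2}$. We do not decide whether \eqref{eq:printed} holds for $1<\theta<4$.
\end{remark}

Our proof of Theorem \ref{thm:general} keeps the discrete Taylor expansion of \cite{P} and the use of the Poincar\'e inequality in \cite{LPS}. It replaces the chaos expansion, the inverse Ornstein--Uhlenbeck generator and Mehler's formula by a known covariance identity, which we prove by one differentiation. For normal approximation, covariance identities are used in this way in \cite[Chapter 21]{LP}.

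\medskip
Section \ref{sec:prelim} recalls the Mecke formula and two facts on stochastic order. Section \ref{sec:ustat} contains the argument with isolated edges, and Theorem \ref{thm:edges} is read off in Section \ref{sec:edges}. Section \ref{sec:general}, which is independent of these two sections, proves Theorem \ref{thm:general}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mecke's formula}

For a Poisson process $\eta$ with $\sigma$-finite intensity measure $\mu$ and a measurable function $u\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{(x,y)\in\eta^2_{\neq}}u(x,y,\eta)=\iint\E\,u(x,y,\eta+\varepsilon_x+\varepsilon_y)\,\mu(\dd x)\,\mu(\dd y),
\end{equation}
where the sum runs over ordered pairs of distinct points; see \cite[Theorem 4.4]{LP}.

\subsection{Stochastic order}

For $\NN$-valued $X$ and $Y$, recall that $\dTV(X,Y)=\sup_{A\subseteq\NN}|\PP(X\in A)-\PP(Y\in A)|$. We write $X\preceq Y$ if $\PP(X\ge n)\le\PP(Y\ge n)$ for all $n$. Both parts of the next lemma are standard. The second is a comparison of likelihood ratios, as in \cite{KM}.

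\begin{lemma}\label{lem:order}
Let $X$ and $Y$ be $\NN$-valued with finite means, and let $m>0$.
\begin{enumerate}
\item[(a)] If $X\preceq Y$, then $\dTV(X,Y)\le\E Y-\E X$.
\item[(b)] If $k\,\PP(X=k)\le m\,\PP(X=k-1)$ for all $k\ge1$, then $X\preceq\cP(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply both quantile functions to one uniform variable, so that $X\le Y$. Then $\dTV(X,Y)\le\PP(X\ne Y)\le\E(Y-X)$.

(b) The weights $\pi_k:=\PP(\cP(m)=k)$ satisfy $k\pi_k=m\pi_{k-1}$, so $\PP(X=k)/\pi_k$ is non-increasing in $k$. Given $n$, either $\PP(X=k)\le\pi_k$ for all $k\ge n$, or $\PP(X=k)\ge\pi_k$ for all $k<n$. In both cases $\PP(X\ge n)\le\PP(\cP(m)\ge n)$.
\end{proof}

\section{A first-moment bound for second-order $U$-statistics}\label{sec:ustat}

Let $\eta$ be a Poisson process on $\RR^d$ with $\sigma$-finite non-atomic intensity measure $\mu$, and let $h:\RR^d\times\RR^d\to\{0,1\}$ be symmetric and measurable. In this section an \emph{edge} is a pair $\{x,y\}$ of distinct points with $h(x,y)=1$, and $F$ is the number of edges of $\eta$.

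\begin{proposition}\label{prop:ustat}
Suppose that the measure $\nu(\dd(x,y)):=\frac12h(x,y)\,\mu(\dd x)\,\mu(\dd y)$ has total mass $m\in(0,\infty)$, and that $\int h(x,z)\,\mu(\dd z)\le a$ for all $x$. Then
\[
\dTV(F,\cP(m))\le4ma .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:mecke}, $\E F=m$. Let $I\le F$ be the number of \emph{isolated} edges, those that share no endpoint with another edge. The set
\[
N_{x,y}:=\{z:h(x,z)=1\text{ or }h(y,z)=1\}
\]
has $\mu$-measure at most $2a$. Add to $\eta$ two new points $x,y$ with $h(x,y)=1$. The edge $\{x,y\}$ is isolated exactly when $\eta(N_{x,y})=0$. In that case no other edge is created, so $I$ increases by exactly one. Hence \eqref{eq:mecke} gives, for $k\ge1$,
\begin{equation}\label{eq:key}
k\,\PP(I=k)=\E\big[I\,\one\{I=k\}\big]=\int\PP\big(\eta(N_{x,y})=0,\ I=k-1\big)\,\nu(\dd(x,y)).
\end{equation}
Dropping the condition $\eta(N_{x,y})=0$ yields $k\,\PP(I=k)\le m\,\PP(I=k-1)$, so $I\preceq\cP(m)$ by Lemma \ref{lem:order}(b). Summing \eqref{eq:key} over $k$ yields $\E I\ge me^{-2a}\ge m-2ma$. Now apply Lemma \ref{lem:order}(a) twice:
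\[
\dTV(F,\cP(m))\le\dTV(I,F)+\dTV(I,\cP(m))\le2(m-\E I)\le4ma.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:edges}}\label{sec:edges}

Let $\mu$ be $\lambda_d$ times Lebesgue measure and
\[
h(x,y):=\one\{\|x-y\|\le\delta_d,\ (x+y)/2\in\BB^d\},
\]
so that $F=\cE_d$. The substitution $(x,y)\mapsto(x-y,(x+y)/2)$ has Jacobian one and shows that $m=m_d$. Since $h(x,\cdot)$ vanishes outside a ball of radius $\delta_d$, we may take $a=a_d$. Two Poisson laws are stochastically ordered, so Lemma \ref{lem:order} gives $\dTV(\cP(m_d),\cP(\theta))\le|m_d-\theta|$. Together with Proposition \ref{prop:ustat} this proves \eqref{eq:main}.

Let $\delta_d=1/d$, so that $a_d^2=2m_dd^{-d}$. If $m_d>\theta+1$, then \eqref{eq:source} is trivial. Otherwise
\[
\big(4m_da_d^{1/2}\big)^4=512\,m_d^5\,d^{-d}\le1\qquad\text{for } d^d\ge512(\theta+1)^5,
\]
and \eqref{eq:source} follows from \eqref{eq:main}. Finally, $m_d\to\theta$ implies $a_d\to0$, so the right-hand side of \eqref{eq:main} tends to zero.\qed

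\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

For $t\in[0,1]$, let $\E_t$ denote expectation when $\alpha,\beta,\beta'$ are independent Poisson processes with intensity measures $t\mu$, $(1-t)\mu$ and $(1-t)\mu$. Both $\alpha+\beta$ and $\alpha+\beta'$ have the law of $\eta$. The following lemma is known; see \cite[Chapters 18 and 20]{LP} and \cite[Proposition 2.5]{LPS}. We include a direct proof by interpolation, in the spirit of \cite{HPS}.

\begin{lemma}\label{lem:cov}
If $v(\eta),w(\eta)\in\dom D$, then
\begin{equation}\label{eq:cov}
\Cov(v(\eta),w(\eta))=\int_0^1\!\!\int\E_t\big[D_xv(\alpha+\beta)\,D_xw(\alpha+\beta')\big]\,\mu(\dd x)\,\dd t .
\end{equation}
Moreover, every integrable functional $T$ of $\eta$ satisfies
\begin{equation}\label{eq:poincare}
\big(\E|T-\E T|\big)^2\le\E\int(D_xT)^2\,\mu(\dd x).
\end{equation}
\end{lemma}

\begin{proof}
First let $\mu$ be finite and $v,w$ bounded. Give $\alpha,\beta,\beta'$ the intensity measures $s_1\mu,s_2\mu,s_3\mu$, and put $\Phi(s_1,s_2,s_3):=\E[v(\alpha+\beta)w(\alpha+\beta')]$. Conditioning on the three numbers of points writes $\Phi$ as $e^{-(s_1+s_2+s_3)\mu(\XX)}$ times an everywhere convergent power series. Termwise differentiation shows that $\partial_i\Phi$ is the integral, with respect to $\mu(\dd x)$, of the expected change of the product when $x$ is added to the $i$-th process. The three changes are
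\begin{equation}\label{eq:product}
w\,D_xv+v\,D_xw+D_xv\,D_xw,\qquad w\,D_xv,\qquad v\,D_xw,
\end{equation}
with $v$ evaluated at $\alpha+\beta$ and $w$ at $\alpha+\beta'$. Hence
\[
\frac{\dd}{\dd t}\Phi(t,1-t,1-t)=\int\E_t[D_xv\,D_xw]\,\mu(\dd x).
\]
The covariance equals $\Phi(1,0,0)-\Phi(0,1,1)$, so \eqref{eq:cov} follows.

In general, by the Cauchy--Schwarz inequality, both sides of \eqref{eq:cov} are continuous bilinear forms for the norm whose square is \eqref{eq:norm}. The truncations $(-n)\vee v\wedge n$ converge to $v$ in this norm by dominated convergence, since truncation does not increase $|D_xv|$. So we may assume that $v$ and $w$ are bounded. Choose sets $\XX_n\uparrow\XX$ of finite measure and put $v_n(\chi):=\E\,v(\chi|_{\XX_n}+\eta|_{\XX\setminus\XX_n})$, and likewise $w_n$. The finite case applies to $v_n,w_n$, and
\[
v_n(\eta)=\E\big[v(\eta)\bigm|\eta|_{\XX_n}\big],\qquad
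D_xv_n(\eta)=\one\{x\in\XX_n\}\,\E\big[D_xv(\eta)\bigm|\eta|_{\XX_n}\big].
\]
Martingale convergence, followed by dominated convergence in $x$, gives $v_n\to v$ and $w_n\to w$ in norm. This proves \eqref{eq:cov}.

For \eqref{eq:poincare} we may assume that the right-hand side is finite. If $T$ is bounded, take $v=w$ in \eqref{eq:cov} and use the Cauchy--Schwarz inequality to bound $\Var T$. For integrable $T$, apply this to the truncations and pass to the limit in $L^1(\PP)$.
\end{proof}

We also use the classical Chen--Stein bounds \cite[Lemma 1.1.1]{BHJ}, \cite[Lemmas 4.2 and 4.4]{R}. Let $\pi$ be the law of $\cP(\theta)$ and let $A\subseteq\NN$. Define $g(0):=0$ and
\[
g(k):=\frac{\pi(A\cap[0,k))-\pi(A)\,\pi([0,k))}{k\,\pi(\{k\})},\qquad k\ge1 .
\]
Then, with $\Delta g(k):=g(k+1)-g(k)$,
\begin{equation}\label{eq:stein}
\theta g(k+1)-kg(k)=\one_A(k)-\pi(A),\qquad |\Delta g|\le c_\theta,\qquad |g|\le\theta^{-1/2}.
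\end{equation}
In fact $|g|\le b_\theta$. To see this for $\theta\le1$, note that $|g(k)|\le\pi([0,k))\pi([k,\infty))/(k\pi(\{k\}))$. For $k=1$ this bound equals $c_\theta$. For $k=2$ it is at most $c_\theta$ because $e^\theta\le1+\theta+\theta^2$. For $k\ge3$ it is at most $\frac13\sum_{i\ge0}4^{-i}=\frac49<1-e^{-1}\le c_\theta$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume that $\gamma_1,\gamma_2,\gamma_3$ are finite. They do not depend on the representative $f$ of $F$, by Mecke's formula, so we take $f$ to be $\NN$-valued. Under $\E_t$ write
\[
F=f(\alpha+\beta),\quad U_x:=D_xf(\alpha+\beta),\quad V_x:=D_xf(\alpha+\beta'),\quad T:=\int U_xV_x\,\mu(\dd x).
\]
Since $F\in\dom D$, the integral converges absolutely almost surely and $T$ is integrable. By \eqref{eq:cov}, $\int_0^1\E_tT\,\dd t=\Var F$.

\emph{Concentration of $T$.} The triple $(\alpha,\beta,\beta')$ is a Poisson process on three disjoint copies of $\XX$. Apply the product rule \eqref{eq:product} to $U_xV_x$, and then the inequalities of Minkowski and H\"older. This shows that adding a point $z$ to $\alpha$, $\beta$ or $\beta'$ changes $T$ by a variable of $L^2$-norm at most $2p(z)+q(z)$, $p(z)$ or $p(z)$, respectively. The same estimate shows that the integrals involved converge absolutely almost surely, for almost every $z$. By \eqref{eq:poincare},
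\begin{equation}\label{eq:T}
\begin{split}
\big(\E_t|T-\E_tT|\big)^2&\le\int\big(t(2p+q)^2+2(1-t)p^2\big)\,\dd\mu\\
&\le\int(2p+q)^2\,\dd\mu\le\big(2\sqrt{\gamma_1}+\sqrt{\gamma_2}\big)^2 .
\end{split}
\end{equation}

\emph{The Stein equation.} For $k,k+u\in\NN$ we have
\begin{equation}\label{eq:taylor}
|g(k+u)-g(k)-u\,\Delta g(k)|\le c_\theta\,u(u-1).
\end{equation}
Indeed, the expression inside the absolute value is a sum of terms $\pm(\Delta g(j)-\Delta g(k))$, each bounded by $2c_\theta$. There are $u-1$ such terms if $u\ge1$, and $|u|$ of them if $u\le0$.

Since $g$ is bounded and Lipschitz, $g(F)\in\dom D$, and \eqref{eq:cov} gives
\[
\Cov(g(F),F)=\int_0^1\!\!\int\E_t\big[(g(F+U_x)-g(F))\,V_x\big]\,\mu(\dd x)\,\dd t .
\]
By \eqref{eq:taylor} and the Cauchy--Schwarz inequality, this differs from $\int_0^1\E_t[\Delta g(F)\,T]\,\dd t$ by at most $c_\theta\gamma_3$. Replace $T$ by $\E_tT$, using \eqref{eq:T}. As the law of $F$ does not depend on $t$, we obtain
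\[
\big|\Cov(g(F),F)-\Var F\cdot\E\Delta g(F)\big|\le c_\theta\big(2\sqrt{\gamma_1}+\sqrt{\gamma_2}+\gamma_3\big).
\]
On the other hand, \eqref{eq:stein} gives
\[
\PP(F\in A)-\pi(A)=\theta\,\E\Delta g(F)-\Cov(g(F),F)+(\theta-\E F)\,\E g(F).
\]
Combine the last two displays with $|\Delta g|\le c_\theta$ and $|g|\le b_\theta$, and take the supremum over $A$. This proves the bound. For $\theta\le1$ it implies \eqref{eq:printed}, since then $b_\theta=c_\theta$ and $\gamma_3\le\gamma_3/\theta$.
\end{proof}

\end{document}
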